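\documentclass{article}

\usepackage[margin=1.1in]{geometry}
\usepackage[utf8]{inputenc}
\usepackage[T1]{fontenc}
\usepackage{amsmath,amssymb,bm}
\usepackage{hyperref}

\newtheorem{defin}{Definition}
\newtheorem{theo}{Theorem}
\newtheorem{lem}{Lemma}
\newcommand{\R}{\mathbb{R}}
\newcommand{\Z}{\mathbb{Z}}
\newcommand{\T}{\mathbb{T}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\Prob}{\mathbb{P}}
\newcommand{\rank}{\mathrm{rank}}

\title{Determining All Equivalent Solutions of\\ Latent Feature Models with Dependent Features}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\maketitle

\begin{abstract}
A latent feature model (LFM) explains $N$ observations by $K$ binary features, and many different parameters may give the same fit. Two disjoint features, or two nested ones, are known to cause such non-identifiability. In this paper, a converse is proved. Take any binary matrix with $N>K$ and flip each entry with probability $p\le1/2$. If $p\ge C(\log N/N)^{2/3}$, then with high probability all equivalent solutions are built from disjoint and nested features, and the model is identifiable exactly when there are no such pairs. This threshold is sharp up to the constant. The converse follows from a general theorem that allows dependence between features, dependence between observations, hard constraints, and only polylogarithmically many random entries per feature. For all such models and all $N>K$, every equivalent solution is a sparse integer transform of the truth. As a consequence, an explicit rule selects the true parameters from noiseless data with Gaussian features of dimension greater than $K$, however many equivalent solutions there are.
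\end{abstract}

\section{Introduction}
\label{sec:intro}

Latent feature models (LFMs) describe each observation as a sum of hidden features, each of which is either present or absent \cite{Griffiths2005}. In matrix form, the data are approximated by $ZW$, where $Z$ is a binary $N\times K$ matrix. The features are meant to be interpreted, so it matters whether a different pair $(Z',W')$ has the same product. If one does, the model is {\it non-identifiable}.

Guarantees for LFMs have mostly concerned the identifiable case. The method of Jaffe et al.\ \cite{Jaffe2018} assumes uniqueness. Kueng and Tropp \cite{Kueng2019} derive uniqueness from Schur independence, which requires $N$ to be at least of order $K^2$. Slawski et al.\ \cite{Slawski2013} and Yen et al.\ \cite{Yen2017} treat matrices of independent fair bits. That case rests on the fact that the span of $K$ uniform sign vectors in $\R^N$ usually contains no further sign vector. Odlyzko \cite{Odlyzko1988} proved this for $K\le N-10N/\log N$, and Kahn, Koml\'os and Szemer\'edi \cite{KKS1995} for $K\le N-C$. Xie \cite{Xie2026} recently reached the optimal range $K\le N-1$.

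Real features are rarely fair or independent. Suzuki et al.\ \cite{Suzuki2018} showed that identifiability fails whenever two features are disjoint or nested. They called these relations {\it pairwise dependency conditions} (PDCs) and found them in every dataset they surveyed. They proposed to search the equivalent solutions through integer transforms and to keep a solution of high prior probability. Their work leaves three questions. Are PDCs the only cause of non-identifiability, or merely the most visible one? Are equivalent solutions really integer transforms of the truth? Can the truth be singled out among them?

This paper answers these questions for a broad class of distributions, and its contributions are as follows. First, we prove that under a weak randomness condition, every equivalent solution is a sparse integer transform of the truth as soon as $N>K$ (Theorem~\ref{theo:main}). Secondly, we show that random flips at rate $(\log N/N)^{2/3}$, up to a constant, are necessary and sufficient to make PDCs the only cause of non-identifiability (Theorems~\ref{theo:converse} and~\ref{theo:sharp}). Thirdly, we give a rule that selects the truth among equivalent solutions (Theorem~\ref{theo:select}). Finally, we apply these results to the three kinds of model simulated in \cite{Suzuki2018}: independent features, biased models, and models with PDC constraints (Theorems~\ref{theo:bernoulli}--\ref{theo:mrf}). All proofs are in the Supplemental Materials.

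\section{Latent Feature Models}
\label{sec:model}

An LFM generates a data matrix $X\in\R^{N\times D}$ as
\begin{equation}
X=ZW+\varepsilon,\qquad Z\in\{0,1\}^{N\times K},\quad W\in\R^{K\times D},
\end{equation}
where $\varepsilon$ is noise. We write $\bm r_n$ for the $n$-th row of $Z$, $\bm z_k$ for its $k$-th column, and $\bm w_k$ for the $k$-th row of $W$. As in \cite{Suzuki2018}, identifiability refers to the product $ZW$, and $\rank(W)=K$ is assumed throughout.

We replace independence of the entries of $Z$ by one of two conditions, each with a parameter $0<p\le 1/2$.

\begin{defin}[Noisy matrices]
A random binary matrix is $p$-noisy if each row, conditionally on all the other rows, is distributed as $\bm b\oplus\bm\xi$. Here $\bm b$ is an arbitrary random binary vector, $\bm\xi$ is an independent vector of i.i.d.\ Bernoulli$(p)$ bits, and $\oplus$ is addition modulo $2$.
\end{defin}

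The leading example is an arbitrary matrix whose entries are flipped independently with probability $p$. A matrix of independent entries with any means in $[p,1-p]$ is also $p$-noisy. So is a binary factorial hidden Markov model \cite{Ghahramani1997} whose initial and transition probabilities are all at least $\sqrt p$.

The second condition is weaker and permits hard constraints. Let $\T=\R/\Z$, and let $\|x\|$ be the distance from $x$ to the nearest integer. For $\bm\theta\in\T^K$, put
\[
Q(\bm\theta)=\sum_k\|\theta_k\|^2,\qquad \psi(\bm\theta)=\exp(-pQ(\bm\theta)).
\]

\begin{defin}[Diffuse matrices]
A random matrix $Z\in\{-1,0,1\}^{N\times K}$ is $p$-diffuse if, for all $n$ and $\bm\theta\in\T^K$,
\begin{equation}
\label{eq:diffuse}
\left|\E\left[e^{2\pi i\,\bm r_n\cdot\bm\theta}\,\middle|\,\bm r_m,\ m\ne n\right]\right|\le\psi(\bm\theta).
\end{equation}
\end{defin}

The value $-1$ is allowed only for convenience in one proof. Every $p$-noisy matrix is $p$-diffuse, because
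\[
|1-p+pe^{2\pi ix}|^2=1-4p(1-p)\sin^2\pi x\le e^{-8p\|x\|^2}.
\]
Independent samples from a Markov random field of bounded degree are also diffuse, at any fixed temperature and even with exclusion and hierarchy constraints (Sec.~\ref{sec:examples}).

In the theorems below, $A\ge1$ is an arbitrary fixed number. Unless stated otherwise, the positive constants $c,C$ and those in $O(\cdot)$ depend only on $A$, and they may change from line to line.

\section{Analyses of Non-identifiability}
\label{sec:analyses}

\subsection{Equivalence Classes}

Let
\[
B(Z)=\{\bm u\in\R^K\mid Z\bm u\in\{0,1\}^N\},
\]
and let $H(Z)$ be the set of invertible $K\times K$ matrices with all columns in $B(Z)$. We use two known facts.
\begin{itemize}
\item If $\rank(Z)=K$, the solutions equivalent to $(Z,W)$ are the pairs $(ZU,U^{-1}W)$ with $U\in H(Z)$ \cite{Laurberg2008,Suzuki2018}. Their number up to the order of features is denoted by $|H(Z)/\mathcal S_K|$.
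\item $(Z,W)$ is identifiable if and only if $H(Z)$ contains only permutation matrices \cite[Theorem~2]{Suzuki2018}.
\end{itemize}
Any nonzero vector can replace a suitable column of the identity without making it singular. Hence identifiability is equivalent to $B(Z)=\{\bm 0,\bm e_1,\dots,\bm e_K\}$, and we regard it as a property of $Z$.

Two distinct features $i,j$ are {\it disjoint} if $z_{n,i}z_{n,j}=0$ for all $n$. Feature $i$ is {\it nested} in $j$ if $z_{n,i}\le z_{n,j}$ for all $n$. These are the PDCs of \cite{Suzuki2018}. They put $\bm e_i+\bm e_j$ or $\bm e_j-\bm e_i$ in $B(Z)$, so each of them implies non-identifiability.

\subsection{Equivalent Solutions under General Dependence}

A vector may lie in $B(Z)$ because of the distribution of the features, or through a coincidence in the sample. To separate the two, we define the {\it rejection rate} of a fixed $\bm u\in\R^K$ by
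\[
\epsilon(\bm u)=\frac1N\sum_{n=1}^N\epsilon_n(\bm u),\qquad
\epsilon_n(\bm u)=\min\Prob\left(\bm r_n\cdot\bm u\notin\{0,1\}\,\middle|\,\bm r_m,\ m\ne n\right),
\]
where the minimum is over the possible values of the other rows. For i.i.d.\ rows, $\epsilon(\bm u)$ is the probability that one more observation excludes $\bm u$.

\begin{theo}
\label{theo:main}
Let $Z$ be $p$-diffuse, with $N>K$ and $pN\ge\log^8N$. With probability $1-O(N^{-A})$, $\rank(Z)=K$ and every $\bm u\in B(Z)$ satisfies
\[
\bm u\in\Z^K,\qquad \|\bm u\|_0\le\frac Cp,\qquad \epsilon(\bm u)\le C\,\|\bm u\|_0\,\frac{\log N}{N}.
\]
\end{theo}

Thus all of $H(Z)$ consists of integer matrices. Moreover, every feature of every equivalent solution has rejection rate $O(\log N/(pN))=o(1)$, so it reflects the distribution. This is in contrast to an invertible matrix with $N=K$, where $|B(Z)|=2^K$ whatever the distribution. The bound on $p$ is optimal apart from the power of the logarithm, since an i.i.d.\ Bernoulli$(p)$ matrix with $K=N-1$ and $pN\le\frac12\log N$ usually has a zero column.

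The proof bounds the denominators and the sizes of all vectors in $B(Z)$, and then shows that a solution with such bounds is sparse. Xie \cite{Xie2026} also proceeds through a bound on denominators. His reduction uses the uniform distribution and the exchangeability of columns, together with cokernel estimates of Nguyen and Wood \cite{Nguyen2022} for i.i.d.\ entries. Cokernels with some dependence between entries have been studied at finitely many fixed primes \cite{Gorokhovsky2024,Rajagopal2026}, whereas we need all primes at once. Our main tool is an inverse theorem on $\T^K$ (Lemma~\ref{lem:inverse}). It uses only \eqref{eq:diffuse}, and it covers real vectors and every modulus simultaneously.

\subsection{Equivalent Condition for Identifiability}

Call $\bm u$ {\it elementary} if it has one of the forms
\[
\sum_{k\in S}\bm e_k\qquad\text{or}\qquad \bm e_j-\sum_{k\in S}\bm e_k\quad(j\notin S),
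\]
where $S$ may be empty. A vector of the first form lies in $B(Z)$ exactly when the features in $S$ are pairwise disjoint. One of the second form does so exactly when, in addition, they are all nested in $j$. The elementary vectors in $B(Z)$ can therefore be read off from the list of PDCs.

\begin{theo}
\label{theo:converse}
Let $Z$ be $p$-noisy, with $N>K$ and $p\ge C(\log N/N)^{2/3}$. With probability $1-O(N^{-A})$, $\rank(Z)=K$ and every vector in $B(Z)$ is elementary. On this event the PDCs determine $H(Z)$, and $Z$ is identifiable if and only if it satisfies no PDC.
\end{theo}

In particular, after an arbitrary matrix is slightly perturbed, its identifiability can be decided with high probability by comparing pairs of columns, in time $O(NK^2)$. The perturbation need not restore identifiability. For example, if the zero matrix is perturbed at a rate $p=o(N^{-1/2})$, almost all pairs of features remain disjoint.

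\subsection{Sharpness of the Threshold}

The rate in Theorem~\ref{theo:converse} is best possible, including its logarithmic factor.

\begin{theo}
\label{theo:sharp}
Let $K=N-1$ and
\[
\frac{5\log N}{N}\le p\le\left(\frac{\log N}{50N}\right)^{2/3}.
\]
There is a binary matrix $Z^0$ such that, with probability $1-o(1)$, the matrix obtained by flipping its entries independently with probability $p$ satisfies no PDC and is non-identifiable.
\end{theo}

The obstruction constructed in the proof involves about $p^{-1/2}$ features at once.

\section{Selecting among Equivalent Solutions}
\label{sec:select}

With a Gaussian prior on $W$ and a uniform prior on $Z$, the criterion of \cite{Suzuki2018} prefers the equivalent solution of least $\|W'\|_F$. This can prefer a wrong solution. Suppose that three features are pairwise disjoint and that their vectors $\bm w_k$ are orthonormal. Replace the three columns of $Z$ by their pairwise sums. The inverse of this $3\times3$ transform has entries $\pm1/2$, so the contribution of these features to $\|W'\|_F^2$ drops from $3$ to $9/4$.

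The transform in this example has determinant $\pm2$. Theorem~\ref{theo:main} shows that no transform has determinant of absolute value less than one, which suggests the following rule.
\begin{enumerate}
\item Among all factorizations $X=Z'W'$ with $Z'\in\{0,1\}^{N\times K}$, keep those that maximize $\det(W'W'^{\mathrm T})$.
\item Among these, return one that minimizes $\|W'\|_F$.
\end{enumerate}

\begin{theo}
\label{theo:select}
Let $Z$ be binary and $p$-diffuse, with $N>K$ and $pN\ge\log^8N$. Let $W$ have i.i.d.\ $\mathcal N(0,\sigma_W^2)$ entries, with $\sigma_W>0$ and $D>K$, and let $X=ZW$. With probability $1-O(N^{-A}+e^{-cD})$, the rule returns $(Z,W)$ up to the order of features.
\end{theo}

A data matrix of size $(K+1)\times(K+1)$ thus suffices for large $K$, and the rule needs no knowledge of the dependence between features. The theorem identifies an objective whose optimum is the truth. We do not claim that this optimum can be computed in polynomial time.

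\section{Examples}
\label{sec:examples}

Figure~3 of \cite{Suzuki2018} counts equivalent solutions numerically for independent features, for a bias feature, and for imposed PDCs. We treat these three settings in turn.

For independent features, no lower bound on the probabilities is needed.

\begin{theo}
\label{theo:bernoulli}
Let $N>K\ge2$, and let $Z$ have independent entries $z_{n,k}\sim\mathrm{Bernoulli}(\pi_k)$.
\begin{itemize}
\item[{\bf a.}] Uniformly over $\bm\pi\in[0,1-N^{-0.45}]^K$, with probability $1-O(N^{-0.1})$, $Z$ is identifiable if and only if it satisfies no PDC.
\item[{\bf b.}] If all $\pi_k=p$, $K\to\infty$ and $Np^2-2\log K\to\tau\in\R$, then $|H(Z)/\mathcal S_K|$ converges in distribution to $3^{\zeta}$, where $\zeta$ is Poisson with mean $e^{-\tau}/2$.
\end{itemize}
\end{theo}

For a biased LFM, the lower bound derived in the supplement of \cite{Suzuki2018} is exact.

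\begin{theo}
\label{theo:bias}
Let $N>K\ge2$ and $\bm z_K=\bm 1$. Suppose that the other columns form a $p$-noisy matrix with $p\ge C\sqrt{\log N/N}$. With probability $1-O(N^{-A})$,
\[
|H(Z)/\mathcal S_K|=(K+1)2^{K-2}.
\]
\end{theo}

Lastly, let $\Omega\subset\{0,1\}^K$ be the set of patterns that obey a given list of PDCs. Assume that on $\Omega$ no feature is always absent and no two features coincide. Let $G$ be a graph on the features, of maximum degree at most $\Delta$, that contains every pair for which a PDC holds on $\Omega$, including implied ones. Consider the distribution
\begin{equation}
\label{eq:mrf}
\mu(\bm r)\propto\mathbb I[\bm r\in\Omega]\,
\exp\Big(\sum_k\alpha_kr_k+\sum_{\{i,j\}\in G}\alpha_{ij}r_ir_j\Big),
\qquad|\alpha_k|,|\alpha_{ij}|\le\kappa .
\end{equation}
Let $Z_\Omega$ be the matrix whose rows are all the patterns in $\Omega$.

\begin{theo}
\label{theo:mrf}
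Let $Z$ have $N>K$ independent rows drawn from \eqref{eq:mrf}. Then $Z$ is $p$-diffuse for some $p=p(\Delta,\kappa)>0$, and $H(Z)=H(Z_\Omega)$ with probability $1-O_{A,\Delta,\kappa}(N^{-A})$.
\end{theo}

For these models, $K+1$ observations leave exactly the same equivalent solutions as infinitely many. Theorem~\ref{theo:select} then removes the remaining ambiguity.

\newpage
\appendix

\section*{Supplemental Materials}

\section{Kernel vectors of diffuse matrices}
\label{app:kernel}

Throughout Sections~\ref{app:kernel} and~\ref{app:denominators}, $Z$ is $p$-diffuse, $N=K+1$, $pN\ge\log^8N$, and $K$ is sufficiently large. Put $\lambda=\log K$, so that $pK\ge\lambda^8/2$. For $\bm\theta\in\T^K$, write $\|\bm\theta\|_\infty=\max_k\|\theta_k\|$.

By averaging, \eqref{eq:diffuse} also holds conditionally on any subset of the other rows, and $\bm\theta$ may be chosen as a function of those rows. We may therefore expose rows one at a time and multiply bounds on their conditional probabilities.

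We need two elementary estimates. For an integer $T\ge1$, define the deterministic quantity
\[
F_{\bm\theta}(T)=\frac1T\sum_{t=0}^{T-1}\psi(t\bm\theta)\in(0,1].
\]
The function $|T^{-1}\sum_{t=0}^{T-1}e^{2\pi ity}|^2$ is at least $4/\pi^2$ for $\|y\|\le1/(2T)$. Its Fourier coefficients lie in $[0,1/T]$ and vanish for $|t|\ge T$. Hence, for every row $\bm r$, every $x\in\T$, and any conditioning as above,
\begin{equation}
\label{eq:smallball}
\Prob\Big(\|\bm r\cdot\bm\theta-x\|\le\frac1{2T}\Big)\le5F_{\bm\theta}(T).
\end{equation}
Next, if $T\|x\|\ge1$, then $|T^{-1}\sum_{t=0}^{T-1}e^{2\pi itx}|\le1/2$. Since $1-\cos2\pi y\le2\pi^2\|y\|^2$, this gives
\begin{equation}
\label{eq:dilate}
\frac1T\sum_{t=0}^{T-1}\|tx\|^2\ge\frac1{40}.
\end{equation}

\begin{lem}
\label{lem:spread}
Let $\eta=c_0/\lambda$, where $c_0>0$ is a small absolute constant. Let $Y$ consist of at least $K/2$ prescribed rows of $Z$. With probability at least $1-e^{-cpK}$, every nonzero $\bm\theta\in\T^K$ with $Y\bm\theta=\bm0$ has more than $\eta K$ coordinates satisfying $\|\theta_k\|\ge e^{-5\lambda^2}\|\bm\theta\|_\infty$.
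\end{lem}

\paragraph{Proof.}
Let $\bm\theta$ be a counterexample. Put $\gamma_j=K^{-3j}\|\bm\theta\|_\infty$, and let $s_j$ be the number of coordinates with $\|\theta_k\|\ge\gamma_j$. Since $1\le s_j\le K$, some $0\le j\le\log_2K$ satisfies $s_{j+1}\le2s_j$. For this $j$ we have $\gamma_j\ge e^{-5\lambda^2}\|\bm\theta\|_\infty$, so $s:=s_j\le\eta K$.

By \eqref{eq:dilate}, there is an integer $0\le t\le1/\gamma_j$ for which these $s$ coordinates contribute at least $s/40$ to $Q(t\bm\theta)$. All but at most $2s$ coordinates satisfy $\|t\theta_k\|<K^{-3}$. Round each coordinate of $t\bm\theta$ to a nearest multiple of $K^{-2}$. The resulting vector $\bm\phi$ has at most $2s$ nonzero coordinates, $Q(\bm\phi)\ge s/50$, and $\|\bm r\cdot\bm\phi\|\le1/(2K)$ for every row $\bm r$ of $Y$.

There are at most $K^{6s}$ candidates for $\bm\phi$. For a fixed one, Markov's inequality applied to $1+\cos(2\pi\bm r\cdot\bm\phi)$ gives
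\[
\Prob\Big(\|\bm r\cdot\bm\phi\|\le\frac1{2K}\Big)\le\frac{1+e^{-ps/50}}{2-5K^{-2}}\le e^{-c'\min(1,ps)},
\]
where $c'>0$ is absolute and we used $ps\ge1/K$. The failure probability is therefore at most
\[
\sum_{1\le s\le\eta K}\exp\big(6s\lambda-\tfrac12c'K\min(1,ps)\big).
\]
This is at most $e^{-cpK}$ when $c_0$ is small. $\square$

\medskip
The next lemma is the central step. Its use of Fourier analysis and growth of sumsets follows Hal\'asz \cite{Halasz1977} and Nguyen and Vu \cite{NguyenVu2011}. The choice of a stable scale is borrowed from Tao and Vu \cite{TaoVu2008}, and the construction of containers by sampling is inspired by Campos et al.\ \cite{Campos2021}. For a parameter $L\ge\lambda$, define
\[
M=M(L)=\lceil256e^L\rceil,\qquad T_j=K^{2j}\lceil M^5e^{5\lambda^2}\rceil,\qquad T_*=T_{\lceil2L\rceil}=e^{O(L\lambda)}.
\]

\begin{lem}
\label{lem:inverse}
There is an absolute constant $C_0$ with the following property. Let $\lambda\le L=O(\lambda^3)$ and $0\le h=O(\lambda)$, and let $Y$ consist of $K-h$ prescribed rows of $Z$. With probability at least $1-e^{-K}$, whenever $\bm\theta\in\T^K$ and $x\in\T$ satisfy
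\[
Y\bm\theta\in\{0,x\}^{K-h}\qquad\text{and}\qquad F_{\bm\theta}(T_*)\ge e^{-L},
\]
there is an integer $1\le t\le M$ such that $\|t\theta_k\|\le M^{-3}e^{-5\lambda^2}$ for all but at most $C_0L/p$ coordinates.
\end{lem}

\paragraph{Proof.}
Put $\ell=10^6$, $\delta=1/(96\ell)$, $C_0=\delta^{-2}$ and $b=C_0L/p$. Call $\bm\theta$ {\it bad} if $F_{\bm\theta}(T_*)\ge e^{-L}$ and no $t$ as in the statement exists. This property does not depend on $Y$. We cover the bad vectors by few small cells and take a union bound.

{\it Step 1: a stable scale.}
For bad $\bm\theta$, let $j$ be the largest index in $\{1,\dots,\lceil2L\rceil\}$ with $F_{\bm\theta}(T_{j-1})\le2F_{\bm\theta}(T_j)$. One exists, since otherwise $F_{\bm\theta}(T_0)>2^{2L}e^{-L}>1$. By maximality, $F_{\bm\theta}(T_j)\ge e^{-L}$. Put $T=T_j$, and choose $\rho=2^ie^{-L}$, with $i\ge0$ an integer, so that
\begin{equation}
\label{eq:type}
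\rho\le F_{\bm\theta}(T)<2\rho,\qquad\text{and hence}\qquad F_{\bm\theta}(T/K^2)\le4\rho.
\end{equation}
We call $(T,\rho)$ the type of $\bm\theta$. There are $O(L^2)$ types, and we fix one. Partition $\T$ into $64T$ {\it arcs} of length $\beta=1/(64T)$, and call a product of $K$ arcs a {\it cell}. Let $I=[-\beta,\beta]$. A set $E\subset\T$ meets at most $\mathrm{meas}(E+I)/\beta$ arcs. Below, $mE$ denotes the $m$-fold sumset of $E$.

{\it Step 2: a set containing most coordinates.}
Define a probability distribution $\nu$ on $\{0,\dots,T-1\}$ and a function $\omega$ on $\T$ by
\[
\nu(t)=\frac{\psi(t\bm\theta)}{TF_{\bm\theta}(T)},\qquad \omega(y)=\E_{t\sim\nu}\|ty\|.
\]
The function $\omega$ is even, subadditive and $T$-Lipschitz. Two applications of Jensen's inequality give
\[
\sum_k\omega(\theta_k)^2\le\E_\nu Q(t\bm\theta)
=\frac1p\,\E_\nu\log\frac1{\psi(t\bm\theta)}
\le\frac1p\log\frac1{F_{\bm\theta}(T)}\le\frac Lp .
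\]
Thus all but at most $b$ coordinates satisfy $\omega(\theta_k)\le\delta$.

Let $P=\{y\mid\omega(y)\le3\delta\}$, a symmetric set containing $0$. On $\ell P+I$ we have $\omega\le1/16$, and so $|\E_\nu e^{2\pi ity}|\ge1-2\pi\omega(y)\ge1/2$. By Parseval's identity,
\begin{equation}
\label{eq:measure}
\mathrm{meas}(\ell P+I)\le4\sum_t\nu(t)^2\le\frac4{T\rho}=\frac{256\beta}\rho .
\end{equation}

{\it Step 3: the sumsets of $P$ grow.}
We claim that $\ell P\not\subset(\ell-1)P+2I$. Suppose otherwise. By induction, $mP\subset(\ell-1)P+2mI$ for every $m\ge1$. By \eqref{eq:measure}, $(\ell-1)P$ meets at most $M$ arcs. Hence $mP$ is covered by $M$ intervals of length $5m\beta$.

For $y\in P$, two of the points $0,y,\dots,My$ of $MP$ lie in the same interval. So $y$ is within $5M\beta$ of a point $\bar y\in\T$ of order at most $M$. Let $\Gamma$ be the group generated by all the $\bar y$.

If $|\Gamma|>M$, then adjoining these generators one at a time produces a subgroup $\Gamma'$ with $M<|\Gamma'|\le M^2$. Each element of $\Gamma'$ is a sum of at most $M^2$ generators, so it is within $5M^3\beta$ of $M^2P$. Two distinct elements of $\Gamma'$ are then within $15M^3\beta<M^{-2}$ of each other. This is impossible in a subgroup of $\T$ of order at most $M^2$.

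Therefore $t=|\Gamma|\le M$, and $\|ty\|\le5M^2\beta\le M^{-3}e^{-5\lambda^2}$ for every $y\in P$. By Step~2, this contradicts the badness of $\bm\theta$ and proves the claim.

Now take $y_1,\dots,y_\ell\in P$ whose sum is not in $(\ell-1)P+2I$, and let $\sigma_i=y_1+\dots+y_i$. The sets $\sigma_i+P+I$, for $i=0,3,6,\dots$ with $i<\ell$, are pairwise disjoint. Indeed, an intersection would let us replace at least three of the $y_i$ by an element of $2P+2I$. There are at least $\ell/3$ of these sets, and all lie in $\ell P+I$. By \eqref{eq:measure},
\begin{equation}
\label{eq:arcs}
P\text{ meets at most }\frac{768}{\ell\rho}\text{ arcs.}
\end{equation}
In particular, $768/(\ell\rho)\ge1$ for every type that occurs.

{\it Step 4: counting cells.}
Sample $t_1,\dots,t_m$ independently from $\nu$, and put $\omega'(y)=m^{-1}\sum_i\|t_iy\|$. Apply Hoeffding's inequality with error $\delta/2$ on a grid of $\lceil4T/\delta\rceil$ equally spaced points, and use the Lipschitz property between them. For a suitable $m=O(\log T)$, some sample then satisfies $|\omega'-\omega|\le\delta$ everywhere. The set $P'=\{\omega'\le2\delta\}$ satisfies $\{\omega\le\delta\}\subset P'\subset P$, and it is one of at most $T^m$ sets.

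The cell of $\bm\theta$ is specified by $P'$, the set of at most $b$ coordinates outside $P'$, and an arc for each coordinate. By \eqref{eq:arcs}, the bad vectors of the given type occupy at most
\[
T^m\,2^K\,(64T)^b\left(\frac{768}{\ell\rho}\right)^K
\]
cells.

{\it Step 5: the union bound.}
In each such cell, fix a bad vector $\bm\theta^*$ of the given type. Suppose that $Y\bm\theta\in\{0,x\}^{K-h}$ for some $\bm\theta$ in that cell, and let $x^*$ be the left endpoint of the arc containing $x$. For each row $\bm r$ of $Y$, the point $\bm r\cdot\bm\theta^*$ is within $(K+1)\beta\le K^2/(2T)$ of $0$ or $x^*$. For fixed $\bm\theta^*$ and $x^*$, \eqref{eq:smallball} and \eqref{eq:type} bound the probability of this event by
\[
(40\rho)^{K-h}\le(40\rho)^Ke^{Lh}.
\]
Summing over types, cells and $x^*$ gives the bound
\[
\exp\big(O(\log^2T_*+b\log T_*+Lh)\big)\left(\frac{61440}{\ell}\right)^K.
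\]
Here $\log T_*=O(\lambda^4)$ and $b\log T_*=O(\lambda^7/p)=O(K/\lambda)$. Since $61440/\ell<e^{-2}$, the bound is at most $e^{-K}$. $\square$

\begin{lem}
\label{lem:anti}
Suppose that the conclusions of Lemmas~\ref{lem:spread} and~\ref{lem:inverse} hold for $Y$. Let $\bm r$ be a row outside $Y$. Condition on a set of other rows containing $Y$, and let $\bm\theta\in\T^K$ be determined by those rows and satisfy $Y\bm\theta=\bm0$.
\begin{itemize}
\item[{\bf a.}] If $1/(4M)\le\|\bm\theta\|_\infty\le1/(2M)$, then $\Prob(\|\bm r\cdot\bm\theta\|\le1/(2T_*))\le5e^{-L}$.
\item[{\bf b.}] If $\bm\theta$ has order greater than $M$, then $\Prob(\bm r\cdot\bm\theta=0)\le5e^{-L}$.
\end{itemize}
\end{lem}

\paragraph{Proof.}
If $F_{\bm\theta}(T_*)<e^{-L}$, both bounds follow from \eqref{eq:smallball}. Otherwise take $t\le M$ from Lemma~\ref{lem:inverse}. Since $C_0L/p<\eta K$, Lemma~\ref{lem:spread} applied to $t\bm\theta$ gives $\|t\bm\theta\|_\infty\le M^{-3}$.

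In case {\bf a} this is impossible, because $\|t\bm\theta\|_\infty=t\|\bm\theta\|_\infty\ge1/(4M)$. In case {\bf b} we have $t\bm\theta\ne\bm0$, so some integer multiple $\bm\theta'$ of $t\bm\theta$ satisfies the hypothesis of {\bf a}. The equality $\bm r\cdot\bm\theta=0$ implies $\bm r\cdot\bm\theta'=0$, and the bound follows. $\square$

\section{Bounds on sizes and denominators}
\label{app:denominators}

An integer is {\it $y$-smooth} if all its prime factors are at most $y$. We use the standard estimate that, for $x\ge y\ge2$, the number of $y$-smooth positive integers up to $x$ is
\begin{equation}
\label{eq:smooth}
O\Big(x\exp\Big(-\frac{\log x}{2\log y}\Big)\Big),
\end{equation}
with an absolute constant \cite[Theorem III.5.1]{Tenenbaum}.

\begin{lem}
\label{lem:denominator}
Let $Z_0$ consist of the first $K$ rows of $Z$. With probability $1-O(K^{-A})$, $Z_0$ is invertible, the entries of $Z_0^{-1}$ have absolute value at most $e^{O(\lambda^2)}$, and the group $\{\bm\theta\in\T^K\mid Z\bm\theta=\bm0\}$ has order at most $e^{O(\lambda^3)}$.
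\end{lem}

\paragraph{Proof.}
Put $L_1=(A+4)\lambda$ and $y=M(L_1)$. Choose an integer $h=O(\lambda)$ with $(3/4)^h\le K^{-A-4}/y$.

We use Lemmas~\ref{lem:spread} and~\ref{lem:inverse} for $O(K)$ prescribed sets of rows, and their total failure probability is $O(K^{-A})$. In each use, their conclusions depend only on rows that have already been exposed. The conditional bounds below are asserted when these conclusions hold.

{\it Step 1: the inverse.}
Fix $i\le K$ and expose the other $K-1$ rows of $Z_0$. Choose a real vector $\bm v$ orthogonal to them, with $\max_k|v_k|=1/(2y)$. Apply Lemma~\ref{lem:anti}{\bf a} with $L=L_1$, taking for $Y$ the first $K-h$ of these rows. It gives $|\bm r_i\cdot\bm v|>1/(2T_*)$ except with probability $5K^{-A-4}$.

If this holds for every $i$, the vectors $\bm v/(\bm r_i\cdot\bm v)$ are the columns of $Z_0^{-1}$. Their entries have absolute value at most $T_*=e^{O(\lambda^2)}$.

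{\it Step 2: an estimate for the first $K-h$ rows.}
Let $i\le K-h$ and expose $\bm r_1,\dots,\bm r_{i-1}$. Let $q$ be a prime, and let $\Gamma\subset(q^{-1}\Z/\Z)^K$ be an $\mathbb F_q$-subspace of dimension at least $K-i+1$ annihilated by these rows. Both may depend on the exposed rows. We claim that
\begin{equation}
\label{eq:early}
\Prob(\bm r_i\text{ annihilates }\Gamma)\le(3/4)^h.
\end{equation}
By orthogonality of characters and \eqref{eq:diffuse}, this probability is at most the average of $\psi$ over $\Gamma$. If $x$ is uniform on $q^{-1}\Z/\Z$, then $\Prob(\|x\|\ge1/4)\ge1/3$. Hence $\E e^{-a\|x\|^2}\le\frac23+\frac13e^{-a/16}$ for every $a\ge0$.

If $i-1<K/2$, a uniform element of $\Gamma$ has at least $K/2$ independent uniform coordinates. The average of $\psi$ is then at most $e^{-cpK}\le(3/4)^h$.

If $i-1\ge K/2$, we use disjoint bases, in the spirit of Kahn and Koml\'os \cite{Kahn2001}. Replace $\Gamma$ by a subspace of dimension $h$, which only enlarges the event. By Lemma~\ref{lem:spread}, every nonzero element has more than $\eta K$ nonzero coordinates. We can therefore choose greedily $m=\lfloor\eta K/h\rfloor$ disjoint sets of $h$ coordinates, onto each of which $\Gamma$ projects bijectively. H\"older's inequality bounds the average of $\psi$ by $(\E e^{-pm\|x\|^2})^h$. Since $pm\to\infty$, this proves \eqref{eq:early}.

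{\it Step 3: small primes.}
Let $V_i$ be the lattice of integer vectors orthogonal to $\bm r_1,\dots,\bm r_i$, with $V_0=\Z^K$. Define $d_i\ge0$ by $\bm r_i\cdot V_{i-1}=d_i\Z$. When $Z_0$ is invertible, choose $\bm v_i\in V_{i-1}$ with $\bm r_i\cdot\bm v_i=d_i$. Then $V_{i-1}=V_i\oplus\Z\bm v_i$, so the $\bm v_i$ form a basis of $\Z^K$ in which $Z_0$ is triangular. Thus
\[
|\det Z_0|=d_1\cdots d_K .
\]
The lattice $V_{i-1}$ is a direct summand of $\Z^K$ of rank at least $K-i+1$. A prime $q$ divides $d_i$ exactly when $\bm r_i$ annihilates $q^{-1}V_{i-1}$ modulo $1$. By \eqref{eq:early}, with probability $1-O(K^{-A})$ no prime $q\le y$ divides any of $d_1,\dots,d_{K-h}$.

Next let $K-h<i\le K$. Put $L_2=C_1\lambda^2$ and $M_2=M(L_2)$, where $C_1$ is a large constant. Given the earlier rows, fix a primitive vector $\bm v\in V_{i-1}$. If $d_i\neq0$ and its largest $y$-smooth divisor exceeds $M_2$, then $d_i$ has a $y$-smooth divisor $m$ with $M_2<m\le yM_2$. In that case $\bm r_i$ annihilates $\bm v/m\in\T^K$, which has order $m$. By Lemma~\ref{lem:anti}{\bf b} and \eqref{eq:smooth}, the probability that this happens for some $m$ is
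\[
O\Big(e^{-L_2}\,yM_2\exp\Big(-\frac{L_2}{2\log y}\Big)\Big)=O(K^{-A-1}),
\]
provided that $C_1$ is large enough.

Hence, with probability $1-O(K^{-A})$, the largest $y$-smooth divisor of $\det Z_0$ is at most $M_2^h=e^{O(\lambda^3)}$.

{\it Step 4: large primes.}
Here we follow an idea of Nguyen and Wood \cite{Nguyen2022}: only primes at which the rank has already dropped need to be considered. Suppose that $Z_0$ is invertible and that $Z$ has rank less than $K$ modulo a prime $q>y$. Since $Z$ has $K+1$ rows, at least two of them lie in the span of their predecessors modulo $q$. Let $\bm r_i$ be the second such row. Then $\bm r_1,\dots,\bm r_{i-1}$ are independent over $\mathbb Q$ but have rank $i-2$ modulo $q$.

Fix $i$ and expose these rows. The prime $q$ must divide a fixed nonzero minor, whose absolute value is at most $K!$. There are therefore at most $K^2$ candidates for $q$. For each candidate, $\bm r_i$ must annihilate the kernel of the earlier rows in $(q^{-1}\Z/\Z)^K$, which has dimension $K-i+2\ge1$.

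This has probability at most $5K^{-A-4}$. For $i\le K-h$ the bound follows from \eqref{eq:early}. For $i>K-h$ it follows from Lemma~\ref{lem:anti}{\bf b} with $L=L_1$, since a nonzero kernel vector has order $q>y$. The sum over $i$ and the candidates is $O(K^{-A})$.

Finally, the kernel of $Z$ in $\T^K$ is a subgroup of the kernel of $Z_0$, which has order $|\det Z_0|$. By Step~4, the kernel of $Z$ has no element of prime order greater than $y$. Its order is therefore a $y$-smooth divisor of $\det Z_0$, and Step~3 bounds it. $\square$

\section{Rejection rates of noisy rows}

\begin{lem}
\label{lem:reject}
Let $\bm r=\bm b\oplus\bm\xi$ be as in Definition~1, and let $\bm u\in\R^K$ have $s=\|\bm u\|_0\le C/p$. For a constant $c>0$ depending only on $C$,
\[
\Prob(\bm r\cdot\bm u\notin\{0,1\})\ge
\begin{cases}
c\,s\,p^{3/2}&\text{if $\bm u$ is not elementary},\\
c\,s\,p^{2}&\text{if }\bm u\notin\{\bm0,\bm e_1,\dots,\bm e_K\}.
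\end{cases}
\]
\end{lem}

\paragraph{Proof.}
Condition on $\bm b$ and put $v=\bm b\cdot\bm u$. We consider only coordinates in the support of $\bm u$. Since $(1-p)^s\ge e^{-2C}$, any prescribed set of $f$ of them is exactly the flipped set with probability at least $e^{-2C}p^f$. If $v\notin\{0,1\}$, the empty set proves both bounds, because $sp\le C$.

Suppose that $v\in\{0,1\}$. Flipping coordinate $k$ changes the value by $(1-2b_k)u_k$. Call $k$ {\it safe} if this change equals $1-2v$, and let $m$ be the number of unsafe coordinates. A single unsafe flip leads outside $\{0,1\}$, and so do exactly two safe flips. The rejection probability is therefore at least
\begin{equation}
\label{eq:flips}
e^{-2C}\Big(mp+\binom{s-m}2p^2\Big).
\end{equation}

If $m\ge s/3$, the bracket is at least $sp/3$. If $1\le m<s/3$, it is at least $p+s^2p^2/9\ge\frac23sp^{3/2}$. Both bounds follow in these two cases.

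It remains to consider $m=0$. If $v=0$, then $u_k=1-2b_k$ on the support, and $\bm b\cdot\bm u=0$ forces all these $u_k$ to equal $1$. If $v=1$, then $u_k=2b_k-1$, and $\bm b\cdot\bm u=1$ forces exactly one of them to equal $1$. In either case $\bm u$ is elementary. Unless $\bm u\in\{\bm0,\bm e_1,\dots,\bm e_K\}$, we have $s\ge2$, and \eqref{eq:flips} gives the second bound. $\square$

\section{Proofs for theorems}

\subsection*{Theorem~\ref{theo:main}}

Append $N-1-K$ columns of fair bits, independent of each other and of $Z$. The enlarged matrix is $p$-diffuse. Each vector of $B(Z)$, extended by zeros, is a solution for it with the same rejection rate. We may therefore assume that $N=K+1$, and also that $K$ is large.

{\it Integrality.}
Work on the event of Lemma~\ref{lem:denominator}, on which $\rank(Z)=K$. Let $g$ be the order of the kernel of $Z$ in $\T^K$. Every $\bm u\in B(Z)$, taken modulo $1$, lies in this kernel, so $\bm a=g\bm u$ is an integer vector. Since $\bm u\in Z_0^{-1}\{0,1\}^K$, we have $\max_k|a_k|\le R$ for a deterministic $R=e^{O(\lambda^3)}$.

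Apply Lemma~\ref{lem:inverse} to $Y=Z_0$ with $L=\log(15KR)$, and put $\bm\theta=\bm a/(2MR)$. The entries of $Y\bm\theta$ lie in $\{0,g/(2MR)\}$.

To check the other hypothesis, consider any fixed integer vector $\bm a'$ with entries bounded by $R$. The variable $\bm r_1\cdot\bm a'$ takes at most $3KR$ values, so one of them has probability at least $1/(3KR)$. By \eqref{eq:smallball}, $F_{\bm a'/(2MR)}(T_*)\ge1/(15KR)=e^{-L}$. This inequality is deterministic, so it applies to $\bm a'=\bm a$.

For $1\le t\le M$ and $a_k\ne0$, we have $\|t\theta_k\|\ge1/(2MR)>M^{-3}$. Lemma~\ref{lem:inverse} therefore gives
\begin{equation}
\label{eq:presparse}
\|\bm u\|_0\le C_0L/p=O(K/\lambda^5).
\end{equation}
This is less than $\eta K$. By Lemma~\ref{lem:spread}, $\bm u$ is zero modulo $1$, so $\bm u\in\Z^K$.

{\it Rejection rate.}
We argue as in \cite[Lemma~2]{KKS1995}. A vector $\bm u\in B(Z)$ with $s\ge1$ nonzero coordinates is determined by its support, by $s$ rows that form an invertible block on that support, and by its binary values on those rows. There are at most $(2N^2)^s$ choices of indices and values.

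For each choice, conditioning on the $s$ rows fixes $\bm u$. The remaining rows all accept it with probability at most $\exp(s-N\epsilon(\bm u))$. Hence every $\bm u\in B(Z)$ satisfies
\[
\epsilon(\bm u)\le(A+4)\|\bm u\|_0\frac{\log N}N,
\]
except with probability at most $\sum_{s\ge1}(2eN^{-A-2})^s=O(N^{-A})$. Together with \eqref{eq:presparse}, this gives $\epsilon(\bm u)=o(1)$.

{\it Sparsity.}
For a nonzero integer $a$, the mean of $\|xa\|^2$ over $x\in[0,1/8]$ is at least an absolute constant $c>0$. So some $x\in[0,1/8]$ satisfies $Q(x\bm u)\ge c\|\bm u\|_0$. Whenever $\bm r_n\cdot\bm u\in\{0,1\}$, we have $\cos(2\pi x\,\bm r_n\cdot\bm u)\ge0.7$. For every fixed integer vector $\bm u$, \eqref{eq:diffuse} thus implies
\[
0.7-1.7\,\epsilon(\bm u)\le\exp(-cp\|\bm u\|_0).
\]
Since $\epsilon(\bm u)=o(1)$ on $B(Z)$, we obtain $\|\bm u\|_0\le C/p$. $\square$

\subsection*{Theorem~\ref{theo:converse}}

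For large $N$, Theorem~\ref{theo:main} applies. On its event, suppose that $\bm u\in B(Z)$ is not elementary, and put $s=\|\bm u\|_0$. Lemma~\ref{lem:reject} and Theorem~\ref{theo:main} give
\[
c\,s\,p^{3/2}\le\epsilon(\bm u)\le C's\,\frac{\log N}N .
\]
This is impossible when the constant in the hypothesis on $p$ is large enough. So all of $B(Z)$ is elementary. An elementary vector in $B(Z)$ other than $\bm0,\bm e_1,\dots,\bm e_K$ exhibits a disjoint or nested pair, and any such pair implies non-identifiability. $\square$

\subsection*{Theorem~\ref{theo:sharp}}

Put $s=\lceil p^{-1/2}\rceil$, and split the features as evenly as possible into groups $G_0,G_1,\dots,G_s$. For large $N$, each group has at least $\sqrt N/2$ members. The rows of $Z^0$ are indicator vectors of the following sets.
\begin{itemize}
\item {\it Special rows:} four copies of $G_a$ for each $1\le a\le s$, and four copies of $G_0\cup G_a\cup G_b$ for each $1\le a<b\le s$. There are $2s(s+1)\le12/p\le N/2$ of these.
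\item {\it Ordinary rows:} each remaining row is $G_0\cup G_a$ for some $1\le a\le s$, called its type. The types are distributed as evenly as possible.
\end{itemize}

{\it No PDC holds.}
Any two columns of $Z^0$ show the pattern $(1,1)$ in at least four rows. Any ordered pair of columns from different groups shows $(1,0)$ in at least four rows. With probability $1-O(N^2p^4)=1-o(1)$, each of these patterns survives the flips in at least one row.

An ordered pair of columns from the same group shows $(1,0)$ in each row independently with probability $p(1-p)$. It never does so with probability at most $e^{-pN/2}\le N^{-5/2}$. A union bound over pairs excludes all PDCs.

{\it There is another solution.}
For $a=0,1,\dots,s$ in turn, expose the flips in $G_a$. We seek a column $k_a\in G_a$ that has at most $2pN$ flips, none of which is in a special row, in an ordinary row of type $a$, or in a row where a previously chosen column was flipped. The number $f$ of forbidden rows satisfies
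\[
pf\le p\Big(\frac{12}p+\frac Ns+1+2spN\Big)\le13+5Np^{3/2}\le13+\frac{\log N}{10}.
\]
A given column avoids them with probability at least $e^{-2pf}\ge cN^{-1/5}$. Given that it does, Markov's inequality shows that it has at most $2pN$ flips with probability at least $1/2$. The columns are independent, so the search in $G_a$ fails with probability at most $\exp(-cN^{3/10})$. All the searches succeed with probability $1-o(1)$.

Put $\bm u=\bm e_{k_1}+\dots+\bm e_{k_s}-\bm e_{k_0}$. On a special row, $\bm r\cdot\bm u=1$. On an ordinary row, the value before flipping is $0$. At most one chosen column is flipped there, and such a flip raises the value by $1$. Hence $\bm u\in B(Z)$, and $Z$ is non-identifiable. $\square$

\subsection*{Theorem~\ref{theo:select}}

By scaling, take $\sigma_W=1$. We first show that, with probability $1-O(e^{-cD})$,
\begin{equation}
\label{eq:short}
\|\bm w_k\|_2^2<\tfrac32D<\|\bm a^{\mathrm T}W\|_2^2
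\qquad\text{for all $k$ and all $\bm a\in\Z^K$ with $\|\bm a\|_2^2\ge2$.}
\end{equation}
For this purpose we may append Gaussian rows to $W$, and so assume that $K=D-1$ and that $D$ is large. The variable $\|\bm a^{\mathrm T}W\|_2^2/\|\bm a\|_2^2$ is $\chi^2_D$. Chernoff's bound gives the first inequality in \eqref{eq:short} for all $k$. It also gives
\[
\Prob(\chi^2_D\le xD)\le(xe^{1-x})^{D/2}\qquad(0<x<1).
\]

By comparison with the volume of a ball, at most $(C(1+m/K))^{K/2}$ integer vectors satisfy $m\le\|\bm a\|_2^2<2m$. For $m\ge2$, the probability that one of them violates \eqref{eq:short} is at most
\[
\big(C(1+m/K)\big)^{K/2}(5/m)^{D/2}=\big(5C(1/m+1/K)\big)^{K/2}(5/m)^{1/2}.
\]
For a large constant $m_0$, the sum over $m=m_0,2m_0,4m_0,\dots$ is $O(e^{-D})$. There are only $D^{O(1)}$ vectors with $2\le\|\bm a\|_2^2<m_0$, and each violates \eqref{eq:short} with probability at most $e^{-cD}$. This proves \eqref{eq:short}.

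Now work also on the event of Theorem~\ref{theo:main}. Almost surely $\rank(W)=K$, so every factorization is $(ZU,U^{-1}W)$ with an integer matrix $U\in H(Z)$. Since
\[
\det(W'W'^{\mathrm T})=\det(WW^{\mathrm T})/(\det U)^2,
\]
the first step of the rule keeps exactly those with $|\det U|=1$. These include the truth, and for each of them $U^{-1}$ is an integer matrix.

Rows of $U^{-1}$ of the form $\pm\bm e_k^{\mathrm T}$ have distinct indices $k$. By \eqref{eq:short}, every other row gives a row of $W'$ longer than all the $\bm w_k$. Hence $\|W'\|_F\ge\|W\|_F$, with equality only if $U$ is a signed permutation matrix. Since $Z$ has no zero column and $ZU$ is binary, all the signs are positive. $\square$

\subsection*{Theorem~\ref{theo:bernoulli}}

{\bf a.}
Order the features so that $\pi_1\le\pi_2\le\cdots$. If $\pi_1\ge N^{-0.65}$, apply Theorem~\ref{theo:converse} with $p=N^{-0.65}$. If $\pi_1\pi_2\le N^{-1.1}$, the first two features are disjoint with probability at least $1-N^{-0.1}$, and then the assertion holds.

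In the remaining case, $\pi_1<N^{-0.65}$ and all other $\pi_k$ lie in $[p,1-p]$, where $p=N^{-0.45}$. Condition on the first column, and let $S$ be its support. If $S$ is empty, a PDC holds. By Markov's inequality, we may therefore assume that $1\le|S|\le N/2$. Write $\bm r_n'$ for $\bm r_n$ without its first coordinate, fix $n_0\in S$, and condition also on $\bm r_{n_0}'$.

For $\sigma=\pm1$, let $Z^\sigma$ have the rows $\bm r_n'$ for $n\notin S$, and $\sigma(\bm r_n'-\bm r_{n_0}')$ for $n\in S\setminus\{n_0\}$. Both matrices are $p$-diffuse and of size $(N-1)\times(K-1)$. If $\bm u=(u_1,\bm u')\in B(Z)$, then $\bm u'\in B(Z^\sigma)$ for $\sigma=1-2\,\bm r_{n_0}\cdot\bm u$.

Apply Theorem~\ref{theo:main} to both matrices, and apply Lemma~\ref{lem:reject} to the rows outside $S$, of which there are at least $N/2$. Since $p^2N/\log N\to\infty$, the vector $\bm u'$ is zero or a coordinate vector.

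If $\bm u'=\bm0$, then $u_1\in\{0,1\}$. If $\bm u'$ selects feature $k$ and $u_1\ne0$, then $u_1+z_{n,k}\in\{0,1\}$ on $S$ forces $\bm z_k$ to be constant on $S$. Feature $1$ is then disjoint from $k$ or nested in it. So in the absence of PDCs, $B(Z)=\{\bm0,\bm e_1,\dots,\bm e_K\}$.

\medskip\noindent
{\bf b.}
Here $p\to0$, $Np^3\to0$, and eventually $p\ge N^{-1/2}$. In particular, Theorem~\ref{theo:converse} applies. A nested pair exists with probability at most $K^2e^{-Np(1-p)}=o(1)$.

A given pair is disjoint with probability $(1-p^2)^N=(1+o(1))e^{-\tau}K^{-2}$. Two pairs sharing one feature are both disjoint with probability $(1-2p^2+p^3)^N=O(K^{-4})$. Each such event is independent of the family of events on pairs that share no feature with it.

The Chen--Stein theorem \cite[Theorem~1]{Arratia1989} bounds the total variation distance between the number of disjoint pairs and a Poisson variable of the same mean by $O(b_1+b_2)$. Here $b_1$ sums the products of probabilities over equal or overlapping pairs, and $b_2$ sums the joint probabilities over distinct overlapping pairs. Both are $O(1/K)$, and the mean tends to $e^{-\tau}/2$.

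With probability $1-O(1/K)$, no feature belongs to two disjoint pairs. Each disjoint pair then contributes a choice of two vectors from $\{\bm e_i,\bm e_j,\bm e_i+\bm e_j\}$, and hence a factor of $3$ to $|H(Z)/\mathcal S_K|$. $\square$

\subsection*{Theorem~\ref{theo:bias}}

Condition on the first row. Replace $\bm z_k$ by $\bm1-\bm z_k$ for each $k<K$ with $z_{1,k}=1$, which does not change the column span. Deleting the first row and the last column then leaves a $p$-noisy matrix $Z'$ of size $(N-1)\times(K-1)$. By Theorem~\ref{theo:main} and the second bound of Lemma~\ref{lem:reject}, with probability $1-O(N^{-A})$ the matrix $Z'$ has full column rank and $B(Z')$ contains only zero and coordinate vectors.

On this event $\rank(Z)=K$. A binary vector in the span of $Z$ with first entry $0$ has coefficient $0$ on $\bm1$ in the new basis, so it is zero or one of the new columns. The binary vectors with first entry $1$ are the complements of these. Hence the nonzero elements of $B(Z)$ are $\bm e_K$ and the pairs $\{\bm e_k,\bm e_K-\bm e_k\}$ for $k<K$.

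The bases are now counted as in \cite{Suzuki2018}. A basis meets every pair, and it contains either $\bm e_K$ or both members of exactly one pair. Every such choice is a basis, and there are $2^{K-1}+(K-1)2^{K-2}=(K+1)2^{K-2}$ choices. $\square$

\subsection*{Theorem~\ref{theo:mrf}}

Constants here may depend on $\Delta$ and $\kappa$. Write $i\Rightarrow j$ if $r_i\le r_j$ throughout $\Omega$.

{\it Extension of partial patterns.}
An assignment to some of the features that violates no PDC valid on $\Omega$ extends to a pattern in $\Omega$. To see this, switch on exactly the features implied by those assigned the value $1$. This respects the assigned zeros and all implications. If it violated an exclusion, then either two features assigned the value $1$ would be disjoint on $\Omega$, or one of them would always be absent. Both are ruled out.

Let $S$ be a set of features, and let $S^+$ consist of $S$ and its neighbors in $G$. Any pattern on $S$ that occurs in $\Omega$ is therefore compatible with any pattern outside $S^+$ that occurs in $\Omega$. The coefficients in \eqref{eq:mrf} are bounded and $|S^+|\le(\Delta+1)|S|$. Conditioning outside $S^+$ thus shows that
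\begin{equation}
\label{eq:pattern}
\text{every pattern on $S$ has probability $0$ or at least $c^{|S|}$.}
\end{equation}

{\it Diffuseness.}
Let $\Lambda_k$ be the ball of radius $2$ around $k$ in $G$, and condition on the features outside it. On the ball of radius $1$, assign $1$ to the features $j$ with $k\Rightarrow j$, including $k$, and $0$ to the others. This is compatible with the conditioning, so it extends to a pattern in $\Omega$.

Switching $k$ off keeps this pattern in $\Omega$. Indeed, an active feature $j\ne k$ with $j\Rightarrow k$ would be a neighbor of $k$ with $k\Rightarrow j$, and so would coincide with $k$.

Hence two patterns on $\Lambda_k$ that differ only at $k$ each have conditional probability at least $c$. The conditional expectation of $\exp(2\pi i\sum_{j\in\Lambda_k}r_j\theta_j)$ then has modulus at most
\[
1-2c+2c|\cos\pi\theta_k|\le\exp(-c'\|\theta_k\|^2).
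\]

Partition the features greedily into at most $(\Delta+1)^6$ classes, within each of which all distances are at least $6$. The balls $\Lambda_k$ of one class are disjoint and non-adjacent, so they are conditionally independent given the remaining features. Multiplying the last bound over the class that contributes most to $Q(\bm\theta)$ proves \eqref{eq:diffuse} with a constant $p>0$.

{\it Conclusion.}
By Theorem~\ref{theo:main}, with probability $1-O(N^{-A})$ every $\bm u\in B(Z)$ has $\|\bm u\|_0=O(1)$ and $\epsilon(\bm u)=O(\log N/N)$. For large $N$, \eqref{eq:pattern} forces $\epsilon(\bm u)=0$, which means that $\bm u\in B(Z_\Omega)$. The inclusion $B(Z_\Omega)\subset B(Z)$ always holds, so $H(Z)=H(Z_\Omega)$. $\square$

\end{document}
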